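# A finite-dimensional proof of a moment duality theorem for Bayesian robustness analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** When a prior is known only through finitely many generalized moment inequalities, global robustness analysis asks for the extreme values of a posterior expectation. Betrò, Bodini and Guglielmi showed that, under semicontinuity, one-sided boundedness, positivity and growth conditions, the supremum of a feasible problem is attained and equals the value of a linear semi-infinite program. Their argument rests on weak compactness of sets of measures and on an existence theorem of Kemperman. We give a short proof of the same results, under the same conditions, from Carathéodory's theorem and separation in $\mathbb R^n$. It uses no topology on measures and produces a finitely supported optimal measure directly.

**Keywords** Bayesian robustness · Generalized moment problem · Moment cone · Carathéodory's theorem · Semi-infinite programming

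## 1 Introduction

A Bayesian conclusion is robust when it changes little as the prior ranges over the distributions compatible with the available information. If that information consists of bounds on finitely many integrals, a rescaling turns the search for the largest posterior expectation into a linear problem over measures (Betrò and Guglielmi 2000). The dual problem has finitely many variables, so it is useful to know when the two have the same value.

For continuous functions on a compact space the answer is classical. If some linear combination of the functions is strictly positive, their moment cone is closed, and this gives duality and attainment. See Karlin and Studden (1966) and Glashoff and Gustafson (1983), or the surveys by Shapiro (2001) and de Klerk and Laurent (2018, Theorem 1 and Corollary 1). Kemperman (1971) treated lower semicontinuous constraints on locally compact spaces, and Pinelis (2011) describes how compactification can sometimes replace compactness.

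In hierarchical mixture models the parameter is itself a probability measure. The parameter space need not be locally compact, and the functions involved may be discontinuous or unbounded. This setting was studied by Betrò, Bodini and Guglielmi (2006), henceforth BBG. Their key result, Theorem 3.1, is a feasibility criterion, which they relate to one stated without proof in Kemperman (1983). To prove it they derive tightness estimates, build a weakly compact set of measures by Prohorov's theorem, and apply Theorem 1 of Kemperman (1983). They then obtain approximate solutions from the semi-infinite Farkas lemma and repeat the estimates for these. For the resulting duality theorem, Theorem 3.2, they refer to a technical report (Betrò et al. 2002), which we have not seen.

The purpose of this paper is to prove both theorems by an elementary argument. In their last step, BBG place the vector of moment bounds in the closure of a cone in $\mathbb R^n$. We show that their hypotheses make this cone closed, so that all the work in the space of measures can be omitted. The method, passing to the limit in a fixed number of atoms, comes from the classical compact case cited above. It extends because an atom whose weight has a positive limit stays in a compact set, while an atom whose weight tends to zero can be deleted without violating any inequality in the limit.

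Section 2 recalls the robustness problem. Sections 3 and 4 contain the results, numbered as in BBG, and Sect. 5 illustrates the role of the hypotheses. Appendix A states the facts from convexity that we use, and Appendix B proves Theorem 3.1.

## 2 The problem

Let $\mathcal S$ be a set of probability measures on a Borel subset $\mathcal Y$ of a Euclidean space, with the Prohorov metric. Given $\pi\in\mathcal S$, the observations $x_1,\dots,x_r$ are independent draws from a mixture of densities $\kappa(\cdot\,;y)$, so the likelihood is
$$l(\pi)=\prod_{i=1}^r\int_{\mathcal Y}\kappa(x_i;y)\,\pi(dy)\ge 0 .$$
The prior $q$ on $\mathcal S$ varies in the class $\Gamma$ defined by $\int f_i\,dq\le\alpha_i$, $i=1,\dots,m$. As in BBG, $0<\int l\,dq<+\infty$ for these priors. For a real function $g$ of interest, one seeks
$$\sup_{q\in\Gamma}\frac{\int gl\,dq}{\int l\,dq}.\tag{1}$$

Put $\tilde f_i=f_i-\alpha_i$. The map $q\mapsto q/\int l\,dq$ is a bijection from $\Gamma$ onto the set of finite Borel measures
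$$\mathcal M_1(\mathcal S)=\Big\{\mu:\ \int l\,d\mu=1,\ \int\tilde f_i\,d\mu\le0,\ i=1,\dots,m\Big\},\tag{2}$$
with inverse $\mu\mapsto\mu/\mu(\mathcal S)$. Hence (1) is the supremum of the linear functional $\int gl\,d\mu$ over $\mathcal M_1(\mathcal S)$.

## 3 Duality for the generalized moment problem

Now let $\mathcal S$ be any nonempty metric space. Let $h=(h_1,\dots,h_n):\mathcal S\to\mathbb R^n$ and $u:\mathcal S\to\mathbb R$ be Borel functions, and let $\eta\in\mathbb R^n$. Inequalities between vectors are coordinatewise. Write $\mathcal M_1$ for the set of finite Borel measures $\mu$ such that every $h_i^+$ is $\mu$-integrable and $\int h\,d\mu\le\eta$. Define
$$U=\sup_{\mu\in\mathcal M_1}\int u\,d\mu,\qquad V=\inf\{\beta\cdot\eta:\ \beta\in\mathbb R^n_+,\ \beta\cdot h\ge u\text{ on }\mathcal S\},$$
with $\inf\emptyset=+\infty$.

The hypotheses are those of BBG, in vector notation.

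- **H1.** Each $h_i$ is lower semicontinuous.
- **H2.** Each $h_i$ is bounded below.
- **H3.** Some $\tilde\beta\in\mathbb R^n_+$ satisfies $\tilde\beta\cdot h>1$ on $\mathcal S$.
- **H4.** There is $B>0$ such that, for every $\varepsilon>0$, some $\beta^\varepsilon\in\mathbb R^n_+$ with $\sum_i\beta_i^\varepsilon\le B$ satisfies $\beta^\varepsilon\cdot h>1/\varepsilon$ outside a compact set $K_\varepsilon$.
- **H5.** $u$ is upper semicontinuous.
- **H6.** $u\le G$ for a constant $G>0$.
- **H7.** Some $(\tilde\beta,\tilde b)\in\mathbb R^{n+1}_+$ satisfies $\tilde\beta\cdot h-\tilde b\,u>1$ on $\mathcal S$.
- **H8.** H4 holds for the $n+1$ functions $(h,-u)$.

Thus H1–H2 and H5–H8 together say that $(h,-u)$ satisfies H1–H4. Under H2, $h$ is integrable with respect to every member of $\mathcal M_1$, and
$$\int\beta\cdot h\,d\mu\le\beta\cdot\eta\qquad(\mu\in\mathcal M_1,\ \beta\in\mathbb R^n_+).\tag{3}$$

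**Theorem 3.1** *Assume H1–H4. Then $\mathcal M_1$ is nonempty if and only if*
$$\beta\in\mathbb R^n_+\ \text{ and }\ \beta\cdot h\ge0\text{ on }\mathcal S\quad\Longrightarrow\quad\beta\cdot\eta\ge0.\tag{4}$$
*In that case $\mathcal M_1$ contains a measure supported on at most $n$ points.*

*Proof* The proof is given in Appendix B.

BBG take $U>-\infty$ as a standing assumption, and we use this inequality in the next proof. It is in fact automatic when H2 holds and $\mathcal M_1\ne\emptyset$ (Remark A.1).

**Theorem 3.2** *Assume H1–H2 and H5–H8, and let $\mathcal M_1\neq\emptyset$. Then $U=V$, this value is finite, and the supremum $U$ is attained by a finitely supported measure.*

*Proof* By (3), $-\infty<U\le V$. Fix a real number $t\le V$. We use the standard device of adding the objective as a constraint, and check (4) for the functions $(h,-u)$ and the bounds $(\eta,-t)$.

Suppose that $(\beta,b)\in\mathbb R^{n+1}_+$ and $\beta\cdot h\ge bu$ on $\mathcal S$. If $b>0$, the definition of $V$ gives $\beta\cdot\eta\ge bV\ge bt$. If $b=0$, then (3) gives $\beta\cdot\eta\ge0=bt$, because $\mathcal M_1\ne\emptyset$. Theorem 3.1 therefore provides a finitely supported $\mu_t\in\mathcal M_1$ with $\int u\,d\mu_t\ge t$.

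When $t\ge0$, integrating H6 and H7 against $\mu_t$ gives
$$t\le G\,\mu_t(\mathcal S)\le G\,(\tilde\beta\cdot\eta-\tilde b\,t)\le G\,\tilde\beta\cdot\eta .$$
Hence $V<+\infty$. We may thus take $t=V$, and obtain $V\le\int u\,d\mu_V\le U\le V$. ∎

**Corollary 3.1** *If $\mathcal S$ is compact, H1, H5 and H7 hold, and $\mathcal M_1\neq\emptyset$, then the conclusions of Theorem 3.2 hold.*

*Proof* Semicontinuity on a compact space gives H2 and H6, and H8 holds with $K_\varepsilon=\mathcal S$. ∎

## 4 Application to nonparametric robustness

We return to the notation of Sect. 2 and write $\tilde f=(\tilde f_1,\dots,\tilde f_m)$. The conditions of BBG are as follows.

- **I1.** $l$ is continuous and each $\tilde f_i$ is lower semicontinuous.
- **I2.** $g$ is upper semicontinuous.
- **I3.** Each $\tilde f_i$ is bounded below.
- **I4.** $\sup l<+\infty$.
- **I5.** $\sup gl<+\infty$.
- **I6.** The $m+2$ functions $(l,\tilde f,-gl)$ satisfy H3.
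- **I7.** The same functions satisfy H4.

**Theorem 4.1** *Assume I1–I7, and let $\mathcal M_1(\mathcal S)\ne\emptyset$. Then*
$$\sup_{\mu\in\mathcal M_1(\mathcal S)}\int gl\,d\mu=\inf\{\beta_0:\ \beta_0\in\mathbb R,\ \beta\in\mathbb R^m_+,\ \beta_0l+\beta\cdot\tilde f\ge gl\text{ on }\mathcal S\}.\tag{5}$$
*The supremum is finite and is attained by a finitely supported measure.*

*Proof* Take $h=(l,-l,\tilde f)$, $\eta=(1,-1,0,\dots,0)$ and $u=gl$, so that $\mathcal M_1$ is the set (2). Then I1 gives H1; I3, I4 and $l\ge0$ give H2; and I5 gives H6. Conditions I6 and I7 give H7 and H8, with coefficient zero on $-l$.

For H5, let $\pi_k\to\pi$ and $c>g(\pi)$. By I2, eventually $g(\pi_k)l(\pi_k)\le c\,l(\pi_k)$, so $\limsup_k u(\pi_k)\le c\,l(\pi)$. Now let $c\downarrow g(\pi)$.

Theorem 3.2 yields (5), where $\beta_0$ is the difference between the coefficients of $l$ and $-l$. ∎

*Remark 1* The bound of $m+1$ atoms in BBG follows by their linear programming argument. Fix the finite support of an optimal measure. Its weights solve a linear program in nonnegative variables with $m+1$ constraints, and a basic optimal solution has at most $m+1$ positive weights.

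## 5 Examples

None of H1–H4 can be omitted from Theorem 3.1. In each case below exactly one of them fails and $\mathcal M_1$ is empty. Yet there are measures $\mu_k$ with $\int h\,d\mu_k\to\eta$, which implies (4).

*Example 1 ($\mathcal S$ compact).* Let $\mathcal S=[0,1]$.

Take $h(s)=(-s,s^2)$, $\eta=(-1,0)$ and $\mu_k=k\delta_{1/k}$. Here H3 fails, and the weights are unbounded.

Next take $h=(1,-1,\varphi)$, where $\varphi(0)=1$ and $\varphi(s)=s$ for $s>0$, with $\eta=(1,-1,0)$ and $\mu_k=\delta_{1/k}$. Here H1 fails, and the limiting atom violates a constraint.

*Example 2 ($\mathcal S$ not compact).* Let $\mathcal S=\{1,2,\dots\}$.

Take $h(s)=(1,-1,1/s)$, $\eta=(1,-1,0)$ and $\mu_k=\delta_k$. Here H4 fails, and an atom of fixed weight leaves every compact set.

Next take $h(s)=(1,s,-s)$, $\eta=(0,1,-1)$ and $\mu_k=k^{-1}\delta_k$. Here H2 fails, and an atom of vanishing weight cannot be deleted.

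## Appendix A

The convex cone generated by a set consists of the finite nonnegative combinations of its elements, including $0$. We use two textbook facts (Rockafellar 1970, Sects. 17 and 11).

**Theorem A.1 (Carathéodory)** *Every point of the convex cone generated by $A\subset\mathbb R^n$ is a nonnegative combination of at most $n$ elements of $A$.*

**Theorem A.2 (Separation)** *Let $Q$ be a convex cone containing $0$ in a Euclidean space $L$, and let $z\in L\setminus Q$. There is a nonzero $\beta\in L$ with $\beta\cdot z\le0\le\beta\cdot x$ for all $x\in Q$. If $Q$ is closed, $\beta$ can be chosen with $\beta\cdot z<0$.*

*Remark A.1* This remark serves only to remove the standing assumption $U>-\infty$. Let $h$ be $\mu$-integrable. Then $z=\int h\,d\mu$ is also the integral of $h$ against a finitely supported measure (Richter 1957; Rogosinski 1958). We recall the usual argument.

Choose a subspace $L$ of least dimension such that $h\in L$ almost everywhere; then $z\in L$. If $z$ were outside the convex cone generated by $h(\mathcal S)\cap L$, Theorem A.2 would give a nonzero $\beta\in L$ with $\beta\cdot h\ge0$ almost everywhere and $\int\beta\cdot h\,d\mu\le0$. Then $h\in L\cap\beta^\perp$ almost everywhere, contrary to the choice of $L$.

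Under H2, a nonempty $\mathcal M_1$ therefore contains a finitely supported measure. Since $u$ is real valued, $U>-\infty$.

## Appendix B

*Proof of Theorem 3.1.* Necessity of (4) follows from (3). For sufficiency, let $\mathcal C$ be the convex cone generated by $h(\mathcal S)\cup\mathbb R^n_+$. By Theorem A.1,
$$\mathcal C=\Big\{z\in\mathbb R^n:\ z\ge\sum_{j=1}^na_jh(s_j)\ \text{ for some }a_j\ge0,\ s_j\in\mathcal S\Big\}.\tag{6}$$

**Step 1** *$\mathcal C$ is closed.*

Let $z^k\to z$, where
$$z^k\ge\sum_{j=1}^na_j^k\,h(s_j^k),\qquad a_j^k\ge0 .$$
By H3, $\sum_ja_j^k\le\tilde\beta\cdot z^k$, so the weights are bounded. By H2, the vectors $a_j^kh(s_j^k)$ are then bounded below. Their sum over $j$ is bounded above, so they are bounded. After passing to a subsequence, we have for every $j$
$$a_j^k\to a_j,\qquad a_j^k\,h(s_j^k)\to v_j .$$
Since $z\ge\sum_jv_j$, it suffices to show that each $v_j$ lies in $\mathcal C$.

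If $a_j=0$, then H2 gives $v_j\ge0$, so $v_j\in\mathcal C$.

If $a_j>0$, then $h(s_j^k)\to v_j/a_j$, so all coordinates of the vectors $h(s_j^k)$ are at most some $c>0$. For $\varepsilon=1/(Bc)$ we get $\beta^\varepsilon\cdot h(s_j^k)\le1/\varepsilon$, and H4 places every $s_j^k$ in $K_\varepsilon$. A subsequence therefore converges to a point $s_j$, and H1 gives $h(s_j)\le v_j/a_j$. Thus $v_j\ge a_jh(s_j)$, and again $v_j\in\mathcal C$.

**Step 2** *Condition (4) implies $\eta\in\mathcal C$.*

Otherwise, Step 1 and Theorem A.2 give $\beta$ with $\beta\cdot\eta<0\le\beta\cdot z$ for all $z\in\mathcal C$. As $\mathcal C$ contains $\mathbb R^n_+$ and $h(\mathcal S)$, we have $\beta\in\mathbb R^n_+$ and $\beta\cdot h\ge0$ on $\mathcal S$. This contradicts (4).

By (6), $\eta\in\mathcal C$ means that some measure $\sum_{j=1}^na_j\delta_{s_j}$ belongs to $\mathcal M_1$. ∎
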